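# Static-Dynamic Disentanglement from Noisy, Non-Invertible Frames under Reversible Diffusive Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for separating the static and dynamic factors of a video assume that rendering can be inverted, either pointwise or as a linear operator. Symmetric objects and occlusions violate both assumptions. We show that the motion can replace them. We consider stationary Markov poses, conditionally independent frames, contents with distinct video laws, and a learned model that fits clips of every length exactly.

Suppose that the true and learned poses follow reversible diffusions on closed manifolds, seen at a single frame rate. Let the true emission be any smooth one that is not constant in the pose, even one noisy binary pixel. Then, for almost every member of a finite-dimensional family of perturbations of the true diffusion coefficient, the learned model recovers both factors. Its decoder and latent dimension are unrestricted. For an object with a freely acting finite symmetry group, learners of the true dimension recover the pose exactly up to those symmetries that also preserve the motion. If distinct poses have distinct frame laws, recovery extends to arbitrary unknown noise and to two classes of possibly irreversible motion.

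## 1 Introduction

Sequential disentanglement aims to describe a video by a static code for its content and a dynamic code for its poses, without labels [1,2]. Simon, Frossard and De Vleeschouwer [3] gave this task a formal basis in which the content may influence the motion. Their generative model renders each frame by a diffeomorphism of the latent state.

One of their own examples lies outside that model. They observe that squares, ellipses and hearts have different orders of rotational symmetry, so that the visible rotation depends on the shape even when the angle is drawn independently of it. For a square, four angles give the same image, and the renderer has no inverse. Occlusion merges whole regions of pose space, and sensor noise makes the frame a random function of the state. It is then unclear whether the data determine the pose at all, or even its dimension.

We prove that they typically do when the motion is a reversible diffusion. The law of the video then determines the pose manifold, the motion on it, and the distribution of the frame at each pose. This includes regions in which all poses look the same. The proof first removes the unknown noise, using only a positivity property of the transition operator. It then uses the wave equation of the motion to measure distances in the part of pose space that cannot be seen.

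## 2 Background

### 2.1 Disentangled Sequential Models

We study the stationary first-order form of the usual sequential model [1,3],

$$p(s,d_{1:T},x_{1:T})=p(s)\,p(d_1|s)\prod_{t=2}^T p(d_t|s,d_{t-1})\prod_{t=1}^T p(x_t|s,d_t).\tag{1}$$

Here $s$ is the static factor, or content, and $d_t$ is the dynamic factor, or pose. For continuous states, the guarantees that we know restrict the emission $p(x_t|s,d_t)$ in one of three ways.

1. The state is a function of one frame [3,4] or of a window of frames [5].
2. The noise is additive and independent of the state, and the noiseless renderer is injective [6,7].
3. The linear operator that sends a distribution of states to a distribution of frames is injective. This hypothesis comes from Hu and Schennach [8] and is used for video in [9]. See [10] for a recent development of that approach.

With continuous poses, the third hypothesis fails for a symmetric object, and whenever frames take finitely many values. Our main result uses none of the three.

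### 2.2 Other Related Works

A finite ergodic hidden Markov model is identifiable if its transition matrix has full rank and its emission laws are distinct [11]. The direct analogue is false for continuous states (Sec. 5), and Prop. 2 gives hypotheses under which it holds. Delay embeddings reconstruct deterministic dynamics from a generic noiseless scalar observation [12,13]. Prop. 4 adapts their dimension count. That reversibility removes aliasing in a sampled diffusion is due to Hansen and Scheinkman [14].

The closest mathematical work is the boundary control method of Belishev and Kurylev [15,16], which rests on Tataru's unique continuation theorem [17]. Helin et al. [18] use it to recover a manifold from wave measurements on a known open subset. Belishev and Demchenko [19] express it through operators of multiplication by distance functions. Step 3 of App. A.3 takes this mechanism from them. In our problem no subset of the manifold is known, and only a noisy, many-to-one image of a random path is observed.

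**Contributions:** We remove unknown, state-dependent noise without inverting the emission (Prop. 2). Our main result recovers the pose from non-injective emissions under a geometric condition (Prop. 3), which holds for almost every perturbation of the motion (Prop. 4). We also determine the exact ambiguity for symmetric objects (Prop. 5), and give a condition under which five frames suffice (Prop. 6).

## 3 Problem Formulation

**Video generative model:** All spaces are standard Borel, and all objects depend measurably on $s\in\mathcal S$. Given $s$, the poses form a stationary ergodic Markov chain on $\mathcal D$. Its invariant law is $\pi_s$, and its transition operator on $L^2(\pi_s)$ is

$$P_sv(d)=\mathbb E[v(d_{t+1})\mid s,\ d_t=d].$$

Given $s$ and the poses, the frames are independent, with $x_t\sim G_s(\cdot|d_t)$. Let $Q_s$ be the law of the infinite video given $s$. We always assume:

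**(S)** The map $s\mapsto Q_s$ is injective.

Without (S), no amount of video could distinguish two contents.

The learned model has the same form, with codes $f$ and $\lambda_t$ and with primes on its other objects. It need not satisfy (S). It *fits the data* if it has the true law of $x_{1:T}$ for every $T$.

**Definition 1.** *The learned model recovers the static factor if there is a measurable map $m$ such that $m(f)$ has the law of $s$ and $Q'_f=Q_{m(f)}$ almost surely. It also recovers the dynamic factor if, for almost every $f$, there is a measurable $\psi_f:\mathcal D'\to\mathcal D$ such that:*

- *$G'_f(\cdot|\lambda)=G_{m(f)}(\cdot|\psi_f(\lambda))$ for almost every $\lambda$;*
- *given $f$, the process $(\psi_f(\lambda_t))_t$ has the law of $(d_t)_t$ given $s=m(f)$.*

Thus the true factors are functions of the learned codes, and whatever else the codes contain has no effect on the rendering. When $m$ and $\psi_f$ are invertible, the codes are reparametrizations of the factors. Unlike [3], we target the pose and not its exogenous noise.

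**Motion model:** We use three classes of motion. A model belongs to a class if its motion does for almost every content.

- **Coherent at lag $k$.** $P$ is injective and $\langle v,P^kv\rangle\ge0$ for all $v$. The inequality says that no function of the pose is negatively correlated with itself $k$ frames later. Every reversible chain with injective $P$ qualifies with $k=2$. So does, with $k=1$, any $P=aI+(1-a)K$ with $a>1/2$ and $K$ a Markov operator preserving $\pi$.
- **Normal.** $P$ is injective, compact and commutes with its adjoint. An example is a Gaussian random walk on a torus with any constant drift.
- **Diffusive.** $\mathcal D$ is a compact connected manifold without boundary, of dimension $n\ge1$, with a smooth Riemannian metric $\kappa$ and a smooth positive density $\rho$. Moreover,
$$\pi=\rho\,\mathrm{vol}_\kappa,\qquad P=e^{L},\qquad Lv=\rho^{-1}\operatorname{div}_\kappa(\rho\nabla v).$$

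The last class consists of the smooth elliptic reversible diffusions. The inverse of $\kappa$ is the diffusion coefficient. Changing the frame interval only rescales $\kappa$, so the frame rate may be arbitrarily low. Both $\kappa$ and $\rho$ may depend on the content. Diffusive motion is coherent at every lag.

**Emission model:** Fix a countable family $\Phi$ of bounded measurable functions that separates probability measures on the frame space. For a fixed content, set

$$g_\varphi(d)=\int\varphi(x)\,G(\mathrm dx|d).$$

The emission is *smooth* if $g_\varphi$ is smooth for every $\varphi\in\Phi$. For suitable $\Phi$, this covers any smooth renderer, with or without Gaussian noise, and any binary pixel with a smooth success probability.

**Definition 2.** *An equivalence relation $\sim$ on $(\mathcal D,\kappa)$ is equidistant if, whenever $d\sim\tilde d$ and $y\in\mathcal D$, some $\tilde y\sim y$ satisfies $\operatorname{dist}(\tilde d,\tilde y)\le\operatorname{dist}(d,y)$. The pair $(\kappa,G)$ is rigid if equality is the only equidistant relation on whose classes $G$ is constant.*

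Rigidity allows many poses to look alike. It fails only if two such poses can imitate each other indefinitely, with every move from one matched by a move from the other that is no longer.

## 4 Method

### 4.1 Sufficient Conditions for Disentanglement

**Static disentanglement:** The static part follows from the classical uniqueness of ergodic decompositions.

**Proposition 1.** *Under (S), every learned model that fits the data recovers the static factor. If it also satisfies (S), then $m$ is invertible up to null sets.*

The proof is in App. A.1. It reduces the remaining questions to a comparison of two ergodic models.

**Dynamic disentanglement under unknown noise:** We first suppose that different poses produce different frame distributions.

**Proposition 2.** *Let the true and learned models both be coherent at the same lag, or both be normal. Suppose that $d\mapsto G_s(\cdot|d)$ is injective for almost every $s$. If the learned model fits the data, it recovers both factors, whatever its emission. If $\lambda\mapsto G'_f(\cdot|\lambda)$ is also injective, then $\psi_f$ is invertible up to null sets.*

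The proof is in App. A.2. Repeated independent frames of one pose would reveal the noise, but the pose moves between frames. In both classes, the identity is a limit of linear combinations of $P,P^2,\dots$. The statistics of repeated frames are therefore determined by those of frames taken at different times.

**Dynamic disentanglement without injectivity:** We now let poses look alike.

**Proposition 3.** *Let both models be diffusive. Suppose that, for almost every $s$, the true emission is smooth and $(\kappa_s,G_s)$ is rigid. If the learned model fits the data, it recovers both factors, whatever its emission and its dimension.*

*Each $\psi_f$ is a smooth surjective Riemannian submersion with*

$$L'_f(a\circ\psi_f)=(L_{m(f)}a)\circ\psi_f\qquad\text{for all smooth }a.$$

*Hence $\dim\mathcal D'\ge\dim\mathcal D$, and $\psi_f$ is a finite covering if the dimensions agree. If the learned model also has a smooth emission and is rigid, then $\psi_f$ is an isometry.*

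The proof is in App. A.3. The data match the generators of the two models on the functions that the frames can probe, and so they match their wave equations. Waves started in a region fill exactly its $r$-neighborhood by time $r$. Whenever a region is matched between the models, the distance to it is therefore matched too. This produces new matched regions, and rigidity says that the process ends by separating all poses.

To show that rigidity is typical, embed $\mathcal D$ in a Euclidean space. Let $E$ be the finite-dimensional space of restrictions to $\mathcal D$ of polynomials of degree at most $4n+1$.

**Proposition 4.** *Let $\kappa$ be any smooth metric on $\mathcal D$ and let $G$ be a smooth emission.*

*(a) If every pose in some nonempty open set has a frame law shared with no other pose, then $(\kappa,G)$ is rigid.*

*(b) If $G$ is not constant, then $(e^{-u}\kappa,G)$ is rigid for Lebesgue-almost every $u\in E$.*

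**Corollary 1.** *Fix metrics $\kappa_s$ and smooth emissions $G_s$ that are not constant in the pose. For almost every $u\in E$, the following holds for every diffusive true model that satisfies (S) and has metrics $e^{-u}\kappa_s$ and emissions $G_s$. Every diffusive learned model that fits the data recovers both factors.*

The map $\psi_f$ may depend on the content. Swapping codes between videos requires that it does not. A *local symmetry* of $L$ is a diffeomorphism between open subsets of $\mathcal D$ that preserves $L$.

**Corollary 2.** *In Prop. 3, suppose also that $L$ does not depend on $s$, that $L'$ does not depend on $f$, that the dimensions agree, and that every local symmetry of $L$ is the identity. Then one map $\psi$ serves for almost every $f$. Decoding learned poses with another static code thus renders the same true poses with the other content.*

These three statements are proved in App. A.4.

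**Symmetric objects:** For finite symmetries we can give the exact answer, with no genericity assumption. Call a smooth emission *immersive* if the differentials of the $g_\varphi$ span the cotangent space at every pose. A diffusive model *covers* another, $(Y,L_Y,G_Y)$, if there is a smooth covering $q:\mathcal D\to Y$ with $L(a\circ q)=(L_Ya)\circ q$ for smooth $a$, and with $G=G_Y\circ q$ almost everywhere.

**Proposition 5.** *Fix $s$ and $f$. Let both motions be diffusive, let the true emission be immersive, and let $\dim\mathcal D'\le\dim\mathcal D$.*

*(a) $Q'_f=Q_s$ if and only if the two models cover a common diffusive model.*

*(b) Suppose that the level sets of $G_s$ are the orbits of a finite group $\Gamma$ acting freely by diffeomorphisms. Let $\Gamma_0$ be the subgroup that preserves $L_s$. Then $Q'_f=Q_s$ if and only if the learned model covers the quotient model $\mathcal D/\Gamma_0$. All such learners recover the pose if and only if $\Gamma_0$ is trivial.*

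The proof is in App. A.5.

### 4.2 Clips of Bounded Length

With binary frames, the law of a clip has finitely many parameters, so clips of unbounded length are needed in general. Richer frames give a bound. Write $z_t=(s,d_t)$.

**Proposition 6.** *Let both motions be reversible. Suppose that in the true model the functions*

$$z\mapsto\mathbb E[\varphi_1(x_1)\cdots\varphi_\ell(x_\ell)\mid z_0=z],$$

*with $\varphi_i$ bounded and measurable, span a dense subspace of $L^2$. Then a learned model that fits clips of $2\ell+3$ frames fits the data.*

The proof is in App. A.6. It is a flat-extension argument in the spirit of [20], and parallels the four-sample theorem for finite mixtures in [21]. The hypothesis holds with $\ell=1$ if the true transition and emission operators are injective. For the emission, an injective renderer with additive Gaussian noise is an example. Five frames then suffice, and the learner need not know the form of the noise.

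**Summary:** The learner is constrained through its motion prior and, in Prop. 5 and Cor. 2, its dimension. Recovery needs no constraint on its decoder and no disentanglement loss.

## 5 Examples

**One pixel:** Let $\mathcal D=SO(3)$ and $x_t\in\{0,1\}$, with a smooth, nonconstant success probability $h_s(d)$. It may equal $1/2$ outside an arbitrarily small ball. Under (S), Cor. 1 applies. For almost every perturbation, every diffusive model that reproduces this bit stream has a pose space that fibers over $SO(3)$ and carries the true motion.

**Squares, ellipses and hearts:** Let $\mathcal D$ be the circle of angles, with an immersive emission whose symmetry group is cyclic of order 4, 2 or 1. Under uniform Brownian rotation, $\Gamma_0=\Gamma$, and the angle of a square is determined only modulo a quarter turn. If no nontrivial rotation preserves the motion, then $\Gamma_0$ is trivial. By Prop. 5, every one-dimensional diffusive learner that fits the data then recovers the full angle. This holds even if the dataset contains only squares.

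**Injective motion is not enough:** On $\mathbb R^2/\mathbb Z^2$, let $d_1$ be uniform and let

$$d_{t+1}=Ad_t+\xi_t,\qquad A=\begin{pmatrix}5&3\\3&2\end{pmatrix},$$

with independent standard Gaussian $\xi_t$. Let the frame be a point of the same torus, with density

$$1+\tfrac14\cos2\pi(x^{(1)}-d^{(1)})+\tfrac14\cos2\pi(x^{(2)}-d^{(2)}).$$

Distinct poses have distinct frame laws. The operator $P$ permutes the Fourier modes with nonzero weights, so $P$ and $P^*$ are injective. Nevertheless, the frames are independent and uniform.

To see this, expand the clip density. Its coefficients are multiples of $\mathbb E\exp(2\pi i\sum_t k_t\cdot d_t)$ with $k_t\in\{0,\pm e_1,\pm e_2\}$. Such a term vanishes unless $\sum_tA^{t-1}k_t=0$. Let $\tau$ be the golden ratio, and pair this sum with the eigenvector $(\tau,1)$, whose eigenvalue is $\tau^4$. Since $\tau/(\tau^4-1)<1$, the last nonzero term is larger in modulus than all earlier ones together. So only the constant term survives.

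A one-state model therefore fits the data. The motion hypothesis of Prop. 2 cannot be weakened to injectivity.

**Limitations:** These are statements about exact laws, and we give no sample complexity. Unique continuation is unstable, so hidden regions may need a great deal of data. We assume stationary first-order dynamics, which [3] does not. Props. 3 and 5 require reversible diffusions on manifolds without boundary. We do not know whether they extend to irreversible drift or to inertia.

## 6 Conclusion

Under reversible diffusive motion, static-dynamic disentanglement does not require an invertible renderer. Any smooth emission that depends on the pose typically determines the whole latent model through the law of long clips. For symmetric objects and learners of the true dimension, what is lost is exactly the symmetry shared by the object and its motion.

## Appendix A. Proofs

We use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on it [22].

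### A.1 Proof of Proposition 1

Given $s$, the frames are a time-invariant function of the ergodic pose process and an independent i.i.d. sequence. Hence $Q_s$ is ergodic.

Take a countable algebra of cylinder sets that generates the Borel sets. By the ergodic theorem, their $Q_s$-probabilities are almost surely the limits of their empirical frequencies along the video. The same holds in the learned model. So the random measures $Q_s$ and $Q'_f$ have the same law.

By (S) and Lusin–Souslin, almost every $f$ has a unique $m(f)$ with $Q_{m(f)}=Q'_f$. The map $m$ is measurable and $m(f)$ has the law of $s$. It is injective if the learner satisfies (S). ∎

From now until App. A.6, we fix such an $f$, set $s=m(f)$, and drop both indices.

### A.2 Proof of Proposition 2

A *word* $w$ is a finite product, in any order, of copies of $P$ and of multiplication operators $g_\varphi$. Let $w'$ be the same product in the learned model.

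**Lemma 1.** *Suppose that the two models have the same video law, and are both coherent at lag $k$ or both normal. Then $\langle1,w1\rangle=\langle1,w'1\rangle$ for every word $w$.*

*Proof.* On $L^2(\pi)\oplus L^2(\pi')$, set

$$R=P\oplus P',\qquad M_\varphi=g_\varphi\oplus g'_\varphi,\qquad e=(1,1),\qquad\bar e=(1,-1).$$

Equality of the video laws gives

$$\langle\bar e,\,M_{\varphi_0}B_1M_{\varphi_1}\cdots B_jM_{\varphi_j}e\rangle=0\tag{2}$$

for all bounded $\varphi_i$, whenever each $B_i$ is a positive power of $R$.

Let $\mathcal Q$ be the strong closure of the span of these powers. The left side of (2) is linear and strongly continuous in each $B_i$ separately. Treating one position at a time, (2) extends to all $B_i\in\mathcal Q$. It therefore suffices to prove that $I\in\mathcal Q$.

*Coherent case.* The operator $B=R^k$ is an injective contraction with $B+B^*\ge0$. If $B^*v=0$, then $\langle v,(B+B^*)v\rangle=0$. Hence $(B+B^*)v=0$, so $Bv=0$ and $v=0$. Thus $B$ has dense range.

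Fix $\varepsilon>0$. For small $\eta>0$,

$$\|I-\eta(B+\varepsilon)\|^2\le1-2\eta\varepsilon+\eta^2(1+\varepsilon)^2<1.$$

By the Neumann series, $(B+\varepsilon)^{-1}$ is a norm limit of polynomials in $B$. Therefore

$$B(B+\varepsilon)^{-1}=I-\varepsilon(B+\varepsilon)^{-1}\in\mathcal Q.$$

Positivity gives $\|\varepsilon(B+\varepsilon)^{-1}\|\le1$, and then $\|\varepsilon(B+\varepsilon)^{-1}Bv\|\le2\varepsilon\|v\|$. As $B$ has dense range, $\varepsilon(B+\varepsilon)^{-1}\to0$ strongly. So $I\in\mathcal Q$.

*Normal case.* Here $R$ is compact, normal and injective. Its spectral projections $\Pi_r$ onto $\{|\mu|>r\}$ converge strongly to $I$ as $r\to0$.

The spectrum lies in the union of the disc $\{|\mu|\le r\}$ and a finite set outside it. By Runge's theorem, polynomials $p_j$ converge uniformly to $0$ on the disc and to $1/\mu$ on the finite set. By conjugation symmetry they can be taken real. Then $Rp_j(R)\to\Pi_r$ in norm, so $\Pi_r\in\mathcal Q$ and $I\in\mathcal Q$. ∎

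Set $\iota(d)=(g_\varphi(d))_{\varphi\in\Phi}$, and define $\iota'$ likewise. Words may contain adjacent multiplication operators. So, by Lemma 1, the processes $(\iota(d_t))_t$ and $(\iota'(\lambda_t))_t$ have the same mixed moments of all orders. Their coordinates are bounded, so they have the same law.

By hypothesis $\iota$ is injective. Hence $\psi=\iota^{-1}\circ\iota'$ is measurable and defined almost everywhere, and $(\psi(\lambda_t))_t$ has the law of $(d_t)_t$. Since $\Phi$ separates measures, $G'=G\circ\psi$ almost everywhere. If $\iota'$ is injective, so is $\psi$. ∎

### A.3 Proof of Proposition 3

For a nonempty open set $O$, write $O_r=\{d:\operatorname{dist}(d,O)<r\}$. Let $C_t=\cos(t\sqrt{-L})$. We use two known facts about the wave equation on a compact manifold without boundary.

- **Finite propagation speed** [16]. If $v\in L^2$ vanishes outside $O$ and $|t|<r$, then $C_tv$ vanishes outside $O_r$.
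- **Unique continuation** (Tataru [17]; for the global form see [16,23]). If a smooth solution of $\partial_t^2u=Lu$ vanishes on $(-r,r)\times O$, then $u(0,\cdot)$ vanishes on $O_r$.

They have the following standard consequence.

**Lemma 2.** *The functions $C_tv$, with $|t|<r$ and $v\in L^2(O)$, span a dense subspace of $L^2(O_r)$.*

*Proof.* They lie in $L^2(O_r)$ by finite propagation speed. Let $y\in L^2(O_r)$ be orthogonal to all of them. Then $u(t)=C_ty$ vanishes on $(-r,r)\times O$.

Convolve $u$ in time with a smooth mollifier supported in $(-\varepsilon,\varepsilon)$. The result $u_\varepsilon$ is a smooth solution, because the Fourier transform of the mollifier decays rapidly. It vanishes on $(-r+\varepsilon,r-\varepsilon)\times O$, so $u_\varepsilon(0)$ vanishes on $O_{r-\varepsilon}$. Since $u_\varepsilon(0)\to y$ in $L^2$, we get $y=0$. ∎

Steps 1–3 below do not use rigidity.

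**Step 1: an intertwining operator.** This is the Gelfand–Naimark–Segal uniqueness argument. The operators $P$ and $g_\varphi$ are self-adjoint, so the adjoint of a word is the reversed word. By Lemma 1,

$$\langle w_11,w_21\rangle=\langle w_1'1,w_2'1\rangle.$$

Thus $w1\mapsto w'1$ extends to an isometry on the closed span $H$ of the vectors $w1$. Extend it by zero on $H^\perp$ to get $V:L^2(\pi)\to L^2(\pi')$. Both $H$ and $H^\perp$ are invariant under all words. Hence

$$VP=P'V,\qquad Vg_\varphi=g'_\varphi V,\qquad V1=1,\qquad V^*1=1.$$

By the spectral theorem, $VF(P)=F(P')V$ for every bounded Borel function $F$. Since $L=\log P$, we get $VC_t=C'_tV$, and $VL=L'V$ on the domain of $L$.

By elliptic regularity, the smooth functions are exactly those in the domain of every power of the generator. So $V$ maps smooth functions to smooth functions. In particular $g'_\varphi$, which is the image of $g_\varphi$, has a smooth version for each $\varphi\in\Phi$. We use that version.

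**Step 2: the algebra of matched functions.** Let $\mathcal A$ be the set of $a\in C(\mathcal D)$ for which some $a'\in C(\mathcal D')$ satisfies

$$V(av)=a'\,Vv\qquad\text{for all }v\in L^2(\pi).$$

Taking $v=1$ shows that the partner $a'$ equals $Va$. The set $\mathcal A$ is a unital algebra containing every $g_\varphi$, $\varphi\in\Phi$, and $a\mapsto a'$ is a homomorphism. It preserves integrals because $V^*1=1$.

Thus any tuple $(a_1,\dots,a_N)$ from $\mathcal A$ has the same moments as $(a_1',\dots,a_N')$, and hence the same law. Both invariant measures have full support, so the two tuples have the same range. In particular $\|a\|_\infty=\|a'\|_\infty$. It follows that $\mathcal A$ is uniformly closed. By polynomial approximation, for continuous $F$ it contains $F(a_1,\dots,a_N)$, with partner $F(a_1',\dots,a_N')$.

**Step 3: distances are matched.** Let $a\in\mathcal A$ be such that $O=\{a>0\}$ is nonempty. Then $O'=\{a'>0\}$ is nonempty too. Approximating the indicator of $(0,\infty)$ monotonically by continuous functions gives $V\mathbf 1_O=\mathbf 1_{O'}V$.

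Since $VC_t=C_t'V$, Lemma 2 shows that $V$ maps $L^2(O_r)$ into $L^2(O'_r)$. The adjoint relations, with Lemma 2 in the learned model, show that $V^*$ maps $L^2(O'_r)$ into $L^2(O_r)$. Together these give

$$V\mathbf 1_{O_r}=\mathbf 1_{O'_r}V\mathbf 1_{O_r}=\mathbf 1_{O'_r}V.$$

If $r_0$ exceeds both diameters, then $\operatorname{dist}(\cdot,O)=\int_0^{r_0}(1-\mathbf 1_{O_r})\,\mathrm dr$, and likewise for $O'$. Hence $\operatorname{dist}(\cdot,O)\in\mathcal A$, with partner $\operatorname{dist}(\cdot,O')$.

Write $d\sim\tilde d$ if all functions in $\mathcal A$ agree at $d$ and $\tilde d$. Let $F$ be the class of a point $y$. Choose $(a_j)$ dense in the unit ball of $\mathcal A$, and set

$$b=\sum_j2^{-j}(a_j-a_j(y))^2\in\mathcal A.$$

Then $F=\{b=0\}$, and $F'=\{b'=0\}$ is nonempty. By compactness, the distances to $\{b<1/j\}$ and $\{b'<1/j\}$ converge uniformly to the distances to $F$ and $F'$. Therefore

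$$\operatorname{dist}(\cdot,F)\in\mathcal A,\qquad\text{with partner }\operatorname{dist}(\cdot,F').\tag{3}$$

If $d\sim\tilde d$, then (3) gives $\operatorname{dist}(\tilde d,F)=\operatorname{dist}(d,F)\le\operatorname{dist}(d,y)$. As $F$ is compact, $\sim$ is equidistant. The emission is constant on its classes, since every $g_\varphi$ lies in $\mathcal A$.

**Step 4: conclusion.** By rigidity, $\mathcal A$ separates points. So $\mathcal A=C(\mathcal D)$ by the Stone–Weierstrass theorem. Every unital homomorphism $C(\mathcal D)\to C(\mathcal D')$ is composition with a continuous map, so $Va=a\circ\psi$ for some continuous $\psi:\mathcal D'\to\mathcal D$.

The map $\psi$ is smooth because $V$ preserves smoothness. It sends $\pi'$ to $\pi$, and is therefore onto. Step 1 gives

$$G'=G\circ\psi\ \text{ a.e.},\qquad P'(a\circ\psi)=(Pa)\circ\psi,\qquad L'(a\circ\psi)=(La)\circ\psi.$$

This proves recovery.

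Since $2|\nabla a|^2=L(a^2)-2aLa$, we have $|\nabla(a\circ\psi)|=|\nabla a|\circ\psi$ for all smooth $a$. So $\psi$ is a Riemannian submersion. In equal dimensions it is a local isometry of compact connected manifolds, hence a finite covering.

Finally, lifting shortest paths horizontally shows that the fibers of $\psi$ form an equidistant relation on $\mathcal D'$. A smooth $G'$ is constant on them. If the learned model is rigid, the fibers are points and $\psi$ is an isometry. ∎

### A.4 Proof of Proposition 4 and its Corollaries

**Lemma 3.** *Let $\sim$ be equidistant. If each point of a nonempty open set $O$ is alone in its class, then $\sim$ is equality.*

*Proof.* Let $d\sim\tilde d$. By Def. 2 and symmetry, $\operatorname{dist}(d,p)=\operatorname{dist}(\tilde d,p)$ for all $p\in O$. Choose $p\in O\setminus\{d\}$ and a shortest geodesic from $p$ to $d$. Let $p_1\in O$ be an interior point of it. Then

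$$\operatorname{dist}(p,\tilde d)=\operatorname{dist}(p,p_1)+\operatorname{dist}(p_1,\tilde d).$$

So the segment from $p$ to $p_1$, followed by a shortest path to $\tilde d$, is minimizing and hence a geodesic. It has the same initial velocity and length as the first geodesic. Thus $\tilde d=d$. ∎

Part (a) follows at once.

**Part (b).** Choose a nonconstant $h=g_\varphi$ with $\varphi\in\Phi$, and let $O$ be the nonempty open set where its differential is nonzero. The gradient of $h$ for the metric $e^{-u}\kappa$ is the vector field $X=e^u\nabla_\kappa h$. Set

$$h_k=X^kh,\qquad k=1,\dots,2n+1.$$

Let $\sim$ be equidistant for $e^{-u}\kappa$, with $G$ constant on its classes. Closed balls of equal radius around equivalent points meet the same classes. So if a smooth function $a$ is constant on classes, then so is

$$|\nabla a|(d)=\lim_{r\to0}\frac1r\Big(\max_{\bar B(d,r)}a-a(d)\Big).$$

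By polarization, $\langle\nabla a,\nabla b\rangle$ is constant on classes whenever $a$ and $b$ are. By induction, every $h_k$ is constant on classes.

By Lemma 3, it suffices to show that for almost every $u$ the map

$$\Psi(u,d,\tilde d)=\big(h_k(d)-h_k(\tilde d)\big)_{k=1}^{2n+1}$$

has no zero with $d\in O$ and $\tilde d\ne d$.

For $d\neq\tilde d$, some element of $E$ has any prescribed $2n$-jet at $d$ and zero $2n$-jet at $\tilde d$. Indeed, take an affine function $l$ of the ambient space with $l(d)=1$ and $l(\tilde d)=0$. Multiply $l^{2n+1}$ by the degree-$2n$ Taylor polynomial at $d$ of $b/l^{2n+1}$, where $b$ is an ambient smooth function with the prescribed jet.

For $1\le j\le2n+1$, choose $v_j\in E$ in this way, with the jet of $(h-h(d))^{j-1}$ at $d$. The derivative of $h_k$ with respect to $u$ in a direction $v$ is

$$\sum_{i=0}^{k-1}X^i(v\,h_{k-i}).$$

For $v=v_j$, this vanishes at $\tilde d$ for all $k\le2n+1$. At $d$ it vanishes for $k<j$, and for $k=j$ it equals $(j-1)!\,h_1(d)^j\ne0$. The matrix of these derivatives is triangular and invertible, so $\Psi$ is a submersion.

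The zero set of $\Psi$ is thus a manifold of dimension $\dim E+2n-(2n+1)=\dim E-1$. Its projection to $E$ has measure zero. ∎

**Corollary 1.** For each $s$, use the first $\varphi\in\Phi$ for which $g_\varphi$ is not constant. The set of pairs $(s,u)$ for which $\Psi$ has a zero is a projection of a Borel set, so it is universally measurable. Each of its sections at fixed $s$ is null. By Fubini's theorem, almost every $u$ gives rigidity for almost every $s$. Rigidity does not involve $\rho$, so Prop. 3 applies. ∎

**Corollary 2.** Any two of the maps $\psi_f,\psi_{\tilde f}$ are local diffeomorphisms that carry $L'$ to $L$. Composing one with a local inverse of the other gives a local symmetry of $L$, which is the identity. So they agree near every point. ∎

### A.5 Proof of Proposition 5

A model has the same video law as any model that it covers. This gives the "if" parts of the two equivalences about $Q'_f=Q_s$. For the converses, assume equal laws and use Steps 1–3 of App. A.3.

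**The dimensions agree.** By compactness, finitely many of the $g_\varphi$ form an immersion $\mathbf a=(a_1,\dots,a_N)$. Their Gram matrix satisfies the operator identity

$$\gamma_{ij}:=\langle\nabla a_i,\nabla a_j\rangle=\tfrac12[[L,a_i],a_j].$$

So $\gamma_{ij}\in\mathcal A$, with partner $\gamma'_{ij}=\langle\nabla a_i',\nabla a_j'\rangle$. The matrix functions $\gamma$ and $\gamma'$ have the same range, so $\gamma'$ has rank $n$ everywhere. Hence $\dim\mathcal D'=n$ and $\mathbf a'$ is an immersion.

**A common quotient.** Let $Y=\mathcal D/\!\sim$, with quotient map $q$. Then $\mathcal A\cong C(Y)$, and the isometric homomorphism $a\mapsto a'$ is induced by a continuous surjection $q':\mathcal D'\to Y$. By (3), the distance from a point of one fiber to another fiber depends only on the two fibers, and is the same in $\mathcal D$ and $\mathcal D'$. This defines a metric on $Y$, for which $q$ and $q'$ map balls onto balls of the same radius.

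Since $\mathbf a$ and $\mathbf a'$ are immersions of compact manifolds, distinct points of a fiber are at least some $\delta>0$ apart. So $q$ and $q'$ are isometries on all balls of radius $\delta/4$.

Use their local inverses as charts of $Y$. The transition maps are continuous and preserve the immersions, so they are smooth. They also preserve distances. Thus $Y$ is a Riemannian manifold, and $q,q'$ are Riemannian coverings. Both emissions descend to one emission $G_Y$.

**The densities descend.** Let $c$ be the pseudoinverse of $\gamma$. Since the rank is constant, its entries are smooth and lie in $\mathcal A$. Define

$$D_i=\tfrac12[L,a_i],\qquad\omega=L-\sum_{i,j}D_ic_{ij}D_j.$$

Each $D_i$ is skew-symmetric, with leading part $\nabla a_i\cdot\nabla$. The sum therefore has the same principal symbol as $L$. So $\omega$ is a real symmetric differential operator of order at most one, which forces it to be multiplication by a smooth function. The same holds for $\omega'$. As $V$ intertwines every ingredient, $\omega\in\mathcal A$ with partner $\omega'$.

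Let $\Delta$ be the Laplace–Beltrami operator and set $W=\rho^{-1/2}\Delta(\rho^{1/2})$. Then $\rho^{1/2}L\rho^{-1/2}=\Delta-W$. Conjugating the definition of $\omega$ gives $\omega=\omega_0-W$, where $\omega_0$ is defined like $\omega$ with $\Delta$ in place of $L$.

The function $\omega_0$ depends only on the local metric and on $\mathbf a$. So $\omega_0$ and $\omega_0'$ descend to the same function on $Y$. Hence $W$ and $W'$ descend to one function $W_Y$.

Let $\chi>0$ be the ground state of $-\Delta_Y+W_Y$. Both $\chi\circ q$ and $\rho^{1/2}$ are positive eigenfunctions of $-\Delta+W$ on the connected manifold $\mathcal D$, so they are proportional. The same holds on $\mathcal D'$. Both models therefore cover the diffusive model on $Y$ with density proportional to $\chi^2$. This proves (a).

**Part (b).** Suppose that $q(d)=q(\tilde d)$. Then $\tilde d=\sigma d$ for some $\sigma\in\Gamma$. Near $d$, the transition map between the two sheets sends each point into its $\Gamma$-orbit. Since the action is free, it coincides with $\sigma$ near $d$.

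The same argument applies at every point of $\{q\circ\sigma=q\}$. This set is therefore open and closed, so it is all of $\mathcal D$. As $L$ is lifted from $Y$, we get $\sigma\in\Gamma_0$. Hence $Y$ is the quotient of $\mathcal D$ by a subgroup of $\Gamma_0$, and the learned model covers $\mathcal D/\Gamma_0$.

If $\Gamma_0$ is trivial, this covering recovers the pose. Otherwise, take $\mathcal D/\Gamma_0$ as the learner. A recovery map would give an isometry $J:v\mapsto v\circ\psi$ with $J^*P'J=P$, and so $\operatorname{tr}P\le\operatorname{tr}P'$. But $P'$ is the restriction of the positive, injective, trace-class operator $P$ to the proper subspace of $\Gamma_0$-invariant functions. Thus $\operatorname{tr}P'<\operatorname{tr}P$, a contradiction. ∎

### A.6 Proof of Proposition 6

Here $P$ and $P'$ are the self-adjoint transition operators of the full states, and $g_\varphi$ is a function of $z=(s,d)$. Let $\mathcal W_j$ be the span of the functions

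$$Pg_{\varphi_1}Pg_{\varphi_2}\cdots Pg_{\varphi_j}1.$$

These spaces increase with $j$ and contain $1$. By hypothesis, $\mathcal W_\ell$ is dense.

By reversibility, the inner product of two generators of $\mathcal W_{\ell+1}$ is the expectation of a function of the frames at times $-\ell-1,\dots,-1$ and $1,\dots,\ell+1$. It is therefore determined by clips of $2\ell+3$ frames.

Sending each generator to its learned counterpart thus defines an isometry on $\mathcal W_{\ell+1}$. It extends to an isometry $V$ on $L^2$, with $V1=1$. The identity $VPg_\varphi=P'g'_\varphi V$ holds on $\mathcal W_\ell$, and hence everywhere. Iterating gives

$$\langle1,Pg_{\varphi_1}\cdots Pg_{\varphi_T}1\rangle=\langle1,P'g'_{\varphi_1}\cdots P'g'_{\varphi_T}1\rangle$$

for every $T$, which is equality of all clip laws. ∎
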